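# Exact p-values that respect the direction of the effect: The positive orthant alternative with unknown covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a normal sample of size $n$ in dimension $p$ with unknown covariance matrix, we consider testing a zero mean against the positive orthant. We ask whether a $p$-value can be exactly uniform under every null covariance matrix, nonincreasing in every sample mean, and free of the units and labels of the variables. We show that for all $n\ge3$ and all $p$, the conditional $p$-value of $\sum_j\arctan(t_j/\sqrt{n-1})$ has the three properties, where the $t_j$ are the Student statistics. Its tests have strictly increasing power, and they are $d$-admissible when the null hypothesis is the negative orthant. For $p\ge3$, under smoothness and tail conditions on $h$, no other increasing sum $\sum_jh(t_j)$ has a monotone conditional $p$-value, apart from affine changes. For $n>p$, a posterior probability yields an exact monotone $p$-value for every closed convex cone other than $\mathbb R^p$ that has interior points. Finally, for fixed $p$ and level $\alpha\le1/2$ and for all large $n$, a perturbation of the finite union-intersection test is exactly similar and monotone. It has the limiting power of the maximum test with known covariance matrix.

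*AMS subject classification*: 62H15, 62C15, 62F30.

## 1. Introduction and preliminary notions

Let $X_1,\dots,X_n$ be a sample from $N_p(\theta,\Sigma)$, where $\Sigma$ is an unknown positive definite matrix. With inequalities between vectors read coordinatewise, consider

$$H_0:\theta=0\quad\text{vs.}\quad H_1:\theta\ge0,\ \theta\ne0. \tag{1.1}$$

Let $\bar X$ and $S=(s_{ij})$ be the sample mean and the unbiased sample covariance matrix, and put

$$t_j=\sqrt n\,\bar X_j/\sqrt{s_{jj}},\qquad V=\sum_{i=1}^nX_iX_i'=(n-1)S+n\bar X\bar X'. \tag{1.2}$$

By a $p$-value we mean a function $P(\bar X,S)$ with values in $[0,1]$, so auxiliary randomization and sample splitting are excluded. We call it

- *exact* if it is uniform on $(0,1)$ under $H_0$ for every $\Sigma$;
- *monotone* if, for almost every sample, $P(\bar X+\xi,S)\le P(\bar X,S)$ for all $\xi\ge0$;
- *invariant* if it is unchanged when the variables are permuted or multiplied by positive constants.

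Tsai [20] seeks to reconcile the approaches of Fisher, Neyman–Pearson, Wald and Bayes for problem (1.1). He studies the likelihood ratio test (LRT) of Perlman [14], the union-intersection test (UIT) of Sen and Tsai [17], and the finite union-intersection test (FUIT), which compares $\max_jt_j$ with a Bonferroni constant. Their null distributions depend on $\Sigma$, and he proposes giving less weight to similarity and $p$-values in order to avoid counterintuitive conclusions. A similar tension underlies the exchange between Perlman and Wu [15] and Berger [1]. This suggests a question: *must exactness be given up if a larger observed effect is never to count as weaker evidence?*

For $p\ge2$ each of the familiar procedures lacks one of the three properties. The FUIT is monotone and invariant, but conservative. The $t$-test of a fixed nonnegative combination of the variables is exact and monotone, but not invariant. Hotelling's test and the half-space test of Tang [19] are exact but not monotone. The LRT can reject when all sample means are negative (Silvapulle [18]), and so can its exact conditional version (Wang and McDermott [21]). Kariya and Cohen [6] showed that seeking an invariant similar test through a transitive group leads only to Hotelling's test. Läuter's standardized sum test [9], the closest predecessor of ours, is exact and invariant. We shall see that its $p$-value is not monotone when $n,p\ge3$.

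Monotonicity with respect to a cone was advocated by Cohen and Sackrowitz [3]. For unknown $\Sigma$, Logan [11] and Glimm and Läuter [5] proposed tests aimed at monotonicity or at validity on the negative orthant. The obstacle is that $V$ is complete and sufficient under $H_0$, so an exact $p$-value must be uniform given $V$. By (1.2), raising $\bar X$ changes $V$, and with it the critical value. A monotone statistic therefore need not give a monotone test. We know of no earlier $p$-value for (1.1) with all three properties.

In Section 2 we construct such a $p$-value for $n\ge3$, prove its uniqueness among regular additive rules for $p\ge3$, and give an exact monotone version of the FUIT for large $n$. In Section 3 we obtain a Bayesian construction for general cones when $n>p$. In Section 4 we prove $d$-admissibility of the first construction for the null hypothesis $\theta\le0$. Section 5 contains some remarks. No result of [20] is used in the proofs.

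## 2. Exactness or monotonicity?

Let $X$ be the $n\times p$ data matrix, with columns $Y_1,\dots,Y_p$. We discard the null set of samples having a constant column. Put $y_j=Y_j/\|Y_j\|$ and $e=n^{-1/2}(1,\dots,1)'$. On the unit sphere of $\mathbb R^n$, let $\angle(\cdot,\cdot)$ be the geodesic distance and $\mu$ the uniform probability measure. Then

$$\frac\pi2-\angle(y_j,e)=\arcsin(y_j'e)=\arctan\frac{t_j}{\sqrt{n-1}}. \tag{2.1}$$

Replacing $(\bar X,S)$ by $(\bar X+\xi,S)$ corresponds to replacing $X$ by $X^*=X+\sqrt n\,e\xi'$. For $\xi\ge0$ this moves each $y_j$ along the shorter arc towards $e$, and any point of that arc short of $e$ can be reached. Thus

$$\angle(y_j,y_j^*)+\angle(y_j^*,e)=\angle(y_j,e). \tag{2.2}$$

### *2.1 Conditional p-values*

Let $G(X,v)$ be a measurable function of the data and of a unit vector $v$, with $G(\Gamma X,\Gamma v)=G(X,v)$ for every orthogonal $\Gamma$. Define

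$$F_X(c)=\mu\{v:G(X,v)\le c\},\qquad P_G=F_X(G(X,e)). \tag{2.3}$$

The following is the known principle of rotation tests (Läuter [9], Langsrud [8]).

**Proposition 2.1.** *The function $F_X$ depends only on $V$, and $P_G$ depends only on $(\bar X,S)$. If $F_X$ is continuous for almost every $X$, then under $H_0$ the conditional law of $P_G$ given $V$ is uniform.*

**Proof.** Two data matrices with the same $V$ differ by an orthogonal $\Gamma$. If they also have the same mean, $\Gamma$ can be chosen to fix $e$. This gives the first two claims. Under $H_0$, $X$ has the same law as $\Gamma X$ for an independent uniformly distributed orthogonal $\Gamma$. The value of $P_G$ at $\Gamma X$ is $F_X(G(X,\Gamma'e))$, which is uniform given $X$. ∎

### *2.2 The angular test*

Take for $G$ the total distance

$$D(X,v)=\sum_{j=1}^p\angle(y_j,v). \tag{2.4}$$

By (2.1), $P_D$ is the conditional upper-tail $p$-value of

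$$A=\sum_{j=1}^p\arctan\big(t_j/\sqrt{n-1}\big).$$

We call $\phi=1\{P_D\le\alpha\}$ the *angular test*.

The argument below is a spherical analogue of the use of effect-increasing statistics in randomization inference (Rosenbaum [16], Cohen, Olson and Fogarty [4]). The same triangle inequality shows that a geometric median stays fixed when the data move towards it (see Brady and Chambers [2]).

**Theorem 2.1.** *For all $n\ge3$ and $p\ge1$, the $p$-value $P_D$ is exact, monotone and invariant. Moreover, $P_D\ge1/2$ whenever $\bar X\le0$.*

**Proof.** Invariance is immediate from (2.4).

Almost surely no two columns of $X$ are proportional. Then $D(X,\cdot)$ is real analytic on the sphere with the points $\pm y_j$ removed, and this set is connected because $n\ge3$. The function is not constant, since it is not differentiable at $y_1$. Its level sets are therefore null, and Proposition 2.1 gives exactness.

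For $\xi\ge0$ the triangle inequality gives

$$D(X^*,v)\ge D(X,v)-\sum_j\angle(y_j,y_j^*),$$

and by (2.2) equality holds at $v=e$. Hence

$$D(X^*,v)-D(X^*,e)\ge D(X,v)-D(X,e)\quad\text{for every }v. \tag{2.5}$$

So the set $\{v:D(X,v)\le D(X,e)\}$ can only shrink under the shift, which proves monotonicity.

Finally, $D(X,-v)=p\pi-D(X,v)$ implies $F_X(p\pi/2)\ge1/2$, while $\bar X\le0$ implies $D(X,e)\ge p\pi/2$. ∎

**Theorem 2.2.** *Let $n\ge3$ and $0<\alpha<1$. For every $\Sigma$, the power of the angular test is strictly increasing in each coordinate of $\theta\in\mathbb R^p$. In particular, the test is strictly unbiased for (1.1) and has size $\alpha$ on $\{\theta\le0\}$.*

**Proof.** Raising $\theta_j$ by $s>0$ changes the power by $E_{\theta,\Sigma}\{\phi(X^*)-\phi(X)\}$, where $X^*$ has its $j$th variable raised by $s$. The integrand is nonnegative.

Suppose the expectation is zero. Then $\phi(X^*)=\phi(X)$ for Lebesgue almost every $X$, and by permutation invariance the same holds for every $j$. The power at $\theta=ms(1,\dots,1)'$ is then $\alpha$ for all positive integers $m$.

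However, as $m\to\infty$ every $y_j$ tends to $e$, so $D(X,e)\to0$. The set $\{v:D(X,v)\le D(X,e)\}$ lies in the cap of radius $D(X,e)$ about $y_1$. Hence $P_D\to0$ and the power tends to one, a contradiction. ∎

For the large-sample behaviour, fix $p$ and $\Sigma$, let $R$ be the correlation matrix, and let $\theta=\eta/\sqrt n$. Put $z_j(v)=\sqrt n\arcsin(y_j'v)$. Writing $v=Z/\|Z\|$ with $Z\sim N_n(0,I)$ gives $z_j(v)=y_j'Z+o_P(1)$. Also $y_i'y_j\to R_{ij}$ in probability. Therefore

$$z_j(e)=t_j+o_P(1),\qquad \mathcal L\big(z(v)\mid X\big)\Rightarrow N_p(0,R)\ \text{ in probability}. \tag{2.6}$$

It follows that $P_D=1-\Phi\big(\sum_jt_j/(\sum_{i,j}R_{ij})^{1/2}\big)+o_P(1)$. Thus the angular test is asymptotically equivalent to O'Brien's ordinary least squares test [12].

### *2.3 Other ways to combine the t-statistics*

Call $h:\mathbb R\to\mathbb R$ *regular* if it is twice continuously differentiable, $h'>0$, and $t^2h'(t)$ has a limit in $[0,\infty]$ as $t\to\infty$. Statistics $\sum_jh(t_j)$ with regular $h$ include the sum of the $t_j$, Fisher's combination and the inverse normal combination. They also include Läuter's standardized sum, for which $h(t)=t/\sqrt{n-1+t^2}$. The conditional $p$-value of such a statistic is $P_G$, where

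$$G(X,v)=\sum_jg(\angle(y_j,v)),\qquad g(x)=-h(\sqrt{n-1}\cot x). \tag{2.7}$$

**Theorem 2.3.** *Let $n\ge3$ and $p\ge3$, and let $h$ be regular. The conditional $p$-value of $\sum_jh(t_j)$ is monotone if and only if $h(t)=c_0+c_1\arctan(t/\sqrt{n-1})$ with $c_1>0$.*

**Proof.** Sufficiency is Theorem 2.1. For necessity we must show that $g''=0$. By regularity, $g'>0$ on $(0,\pi)$ and $g'(0+)$ exists in $[0,\infty]$. Extend $g$ to $[0,\pi]$ by its possibly infinite limits.

Put $k=p-1\ge2$. We use samples with $y_1=y$, $y_2=\dots=y_p=w$ and $\delta=\angle(y,w)\in(0,\pi)$. For these,

$$G(v)=g(a)+kg(b),\qquad a=\angle(y,v),\quad b=\angle(w,v).$$

Since $n\ge3$, the pair $(a,b)$ has a density under $\mu$, so $G(v)$ has no atoms. By dominated convergence, $P_G$ is continuous in $X$ at these samples. Monotonicity, which holds on a dense set, therefore holds between such samples too.

*Step 1: the minimum of $G$.* Suppose first that $g(0)$ is finite. We have $a+b\ge\delta$, with equality only on the arc from $w$ to $y$. Hence every minimizer of $G$ lies on that arc.

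Suppose that an interior point of the arc is a minimizer, and rotate the sample so that this point is $e$. Then $P_G=0$. By monotonicity, $P_G$ is still zero after $y$ and $w$ are moved towards $e$ until both are at the same small distance $x$ from it. So $e$ is still a minimizer. Differentiation along the arc gives $g'(x)=kg'(x)$, which is impossible.

As $G(w)<G(y)$, the only minimizer is $w$. The one-sided derivative at $w$ gives

$$kg'(0+)\ge g'(\delta)>0\quad\text{for every }\delta\in(0,\pi). \tag{2.8}$$

If $g(0)=-\infty$, then $g'(0+)=\infty$ and (2.8) again holds. In this case the minimizers are $w$ and $y$. In both cases, when $e$ is near $w$, the set $\{G\le G(e)\}$ lies in small caps about $w$ and $y$, and $G(w)<G(e)$.

*Step 2: the motion of the level set.* Suppose that $g''(\delta_0)\ne0$. Place $w$, $y$ and $e$ on a great circle, at arc coordinates $0$, $\delta$ and $\gamma$, where $\gamma\ne0$ has the sign of $g''(\delta_0)$. Put

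$$a_0=\delta-\gamma,\qquad b_0=|\gamma|,\qquad \Delta(v,\delta)=g(a)+kg(b)-g(a_0)-kg(b_0).$$

The $p$-value is $Q(\delta)=\mu\{\Delta\le0\}$. Decreasing $\delta$ moves $y$ towards $e$, so $Q$ must be nondecreasing near $\delta_0$.

Let $\rho>0$ be small, with $|\gamma|<\rho$ and $|\delta-\delta_0|<\rho$. Below, $K$ denotes constants independent of $\rho$, $\gamma$ and $\delta$.

First hold $w$, $e$ and $v$ fixed, with $0<b<\rho$, and let $y$ move. If $\omega$ is the angle at $y$ between the arcs to $w$ and $v$, the spherical law of cosines gives

$$\frac{\partial\Delta}{\partial\delta}=g'(a)\cos\omega-g'(a_0),\qquad 1-\cos\omega=\frac{\cos(a-\delta)-\cos b}{\sin a\,\sin\delta}. \tag{2.9}$$

We claim that

$$\Delta(v,\delta)=0\ \text{ and }\ v\ne e\quad\Longrightarrow\quad\partial\Delta/\partial\delta>0. \tag{2.10}$$

We first check that at such a point $a-a_0$ has the sign of $\gamma$. Recall that $b\ge|a-\delta|$.

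(i) If $\gamma<0$ and $a>a_0$, then $b>b_0$, so $\Delta>0$.

(ii) If $\gamma>0$, then $g''(\delta_0)>0$, and (2.8) implies $kg'(0+)>g'(\delta_0)$. For small $\rho$, the function $x\mapsto g(\delta-x)+kg(x)$ is then strictly increasing on $(0,\rho)$. If $a<a_0$, then $b\ge\delta-a>b_0$, so again $\Delta>0$.

(iii) If $a=a_0$ and $\Delta=0$, then $b=b_0$. Hence $\omega=0$ by (2.9), and $v=e$.

The sign is thus as asserted, and for small $\rho$

$$g'(a)-g'(a_0)\ge\tfrac12|g''(\delta_0)|\,|a-a_0|>0.$$

By (2.8), $g'$ is bounded away from zero near $0$, so $\Delta=0$ implies $|b-b_0|\le K|a-a_0|$. Since $\cos(a_0-\delta)=\cos b_0$,

$$\cos(a-\delta)-\cos b\le\rho\,(|a-a_0|+|b-b_0|)\le K\rho\,|a-a_0|.$$

Substitution in (2.9) gives $\partial\Delta/\partial\delta\ge(\frac12|g''(\delta_0)|-K\rho)|a-a_0|$. This proves (2.10) for small $\rho$.

Next hold $y$ and $v$ fixed, with $0<a<\rho$, and let $w$ and $e$ move together. Up to rotation this is the same family of samples. Now

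$$\partial\Delta/\partial\delta=(k-1)g'(\delta_0)+O(\rho)>0. \tag{2.11}$$

*Step 3: the contradiction.* Fix $\rho$ so that (2.10) and (2.11) hold and the caps of radius $\rho$ about $w$ and $y$ are disjoint. By Step 1, choose $\gamma$ so small that $\Delta(\cdot,\delta_0)>0$ outside the two open caps of radius $\rho/2$. By compactness there are $\delta_1<\delta_0<\delta_2$, within $\rho$ of $\delta_0$, such that $\Delta>0$ outside the caps of radius $\rho$ for all $\delta\in[\delta_1,\delta_2]$.

A function whose derivative is positive at each of its zeros can change sign only from negative to positive. So (2.10) and (2.11) show that, within each cap, the measure of $\{\Delta\le0\}$ is at least as large at $\delta_1$ as at $\delta_2$.

Along a radius from $w$ that misses $e$, the function $\Delta(\cdot,\delta_0)$ changes sign and hence vanishes at some $v$. By (2.10), $\Delta(v,\delta_1)<0<\Delta(v,\delta_2)$, and these inequalities persist near $v$. Thus $Q(\delta_1)>Q(\delta_2)$, a contradiction. ∎

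### *2.4 An exact version of the FUIT*

Theorem 2.3 concerns all levels at once. At a fixed level there is more freedom, which is useful because a sum is a poor statistic when only one mean is positive. Let

$$M(X,v)=\min_j\angle(y_j,v)+\varepsilon D(X,v),\qquad\varepsilon=n^{-1/4}. \tag{2.12}$$

At $v=e$ the first term is a decreasing function of $\max_jt_j$.

We use Lévy's isoperimetric inequality (see Ledoux [10]). Let $\Psi(x)$ be the $\mu$-measure of a cap of radius $x$. The inequality states that the $s$-neighbourhood of a Borel set of measure $\Psi(x)>0$ has measure at least $\Psi(x+s)$.

**Theorem 2.4.** *For each $p\ge2$ there is an $n_0(p)$ such that, for $n\ge n_0(p)$, $P_M$ is exact and invariant, and the test $1\{P_M\le\alpha\}$ is nondecreasing in each coordinate of $\bar X$ whenever*

$$\exp(-\sqrt n/40)\le\alpha\le1/2.$$

*For fixed $\alpha$ and $\Sigma$ and $\theta=\eta/\sqrt n$, its power converges to that of the size-$\alpha$ test based on $\max_j\sqrt n\,\bar X_j/\sqrt{\Sigma_{jj}}$ with $\Sigma$ known. This limit strictly exceeds the limiting power of the FUIT.*

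**Proof.** Invariance is clear. Put $r=p+1$, and assume $n\ge r+2$ and $p\varepsilon\le1/2$. Let $L$ be an $r$-dimensional subspace containing $e$ and the columns of $X$. The function $M$ depends on $v$ only through its projection $u$ on $L$. Under $\mu$, the density of $u$ on the unit ball of $L$ is

$$\frac{\Gamma(n/2)}{\pi^{r/2}\,\Gamma((n-r)/2)}(1-\|u\|^2)^{(n-r-2)/2}\le n^{r/2}(1-\|u\|^2)^{(n-r-2)/2}.$$

*An upper bound on the density of $M$.* The uniform law on this ball is the projection of the uniform law on the unit sphere of $L\times\mathbb R^2$. On that sphere, $M$ is the minimum of the $p$ functions $\angle(y_j,\cdot)+\varepsilon D$. The $j$th of these increases at rate at least $1/2$ along every meridian from $y_j$. The distance from $y_j$ is independent of the meridian, and its density is bounded in terms of $p$.

Hence $\{u:M\in J\}$ has volume at most $K_p|J|$ for every interval $J$. In particular the distribution function $F=F_X$ of $M$ is Lipschitz, and $P_M$ is exact. We also obtain

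$$\mu\{\|u\|>\varepsilon/4,\ M\in J\}\le\tau|J|,\qquad\tau=K_p\,n^{r/2}\exp\{-(n-r-2)\varepsilon^2/32\}. \tag{2.13}$$

*A lower bound on the density.* Since $\Psi'(x)\propto\sin^{n-2}x$, we have $\Psi'\ge(2/\pi)\min(\Psi,1-\Psi)$. The function $M$ is Lipschitz in $v$ with constant $3/2$. Lévy's inequality therefore gives

$$F'\ge\tfrac13\min(F,1-F)\quad\text{almost everywhere}. \tag{2.14}$$

*Monotonicity.* Move one $y_j$ towards $e$ through an angle $s$. It stays in $L$. Write $M_s$ and $P(s)$ for the resulting statistic and $p$-value, and put $c=M_0(e)$. Then $M_s(e)\le c-\varepsilon s$.

The vector $y_j$ and its velocity $\dot y_j$ are orthonormal in $L$, so

$$\Big|\frac{d}{ds}\angle(y_j,v)\Big|^2=\frac{(\dot y_j'v)^2}{1-(y_j'v)^2}\le\frac{\|u\|^2-(y_j'v)^2}{1-(y_j'v)^2}\le\|u\|^2.$$

Thus $M_0(v)\le M_s(v)+(1+\varepsilon)\|u\|s$. If $M_s(v)\le M_s(e)$, it follows that $M_0(v)\le c+s$, and that $M_0(v)\le c-\varepsilon s/2$ when $\|u\|\le\varepsilon/4$. By (2.13),

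$$P(s)\le F(c-\varepsilon s/2)+2\tau s.$$

This argument applies at every point of the path. With (2.14), it bounds the upper right derivative of $P(s)$ by

$$2\tau-\tfrac{\varepsilon}{6}\min\{P(s),1-P(s)\}.$$

For $n\ge n_0(p)$ we have $12\tau/\varepsilon<\exp(-\sqrt n/40)$, so this bound is negative whenever $P(s)$ is near $\alpha$. The function $P(s)$ is continuous, because $M_s$ has no atoms. It therefore cannot pass from $[0,\alpha]$ to $(\alpha,1]$.

*Power.* We have

$$\sqrt n\{(1+p\varepsilon)\pi/2-M(X,v)\}=\max_jz_j(v)+\varepsilon\sum_jz_j(v).$$

By (2.6), the test agrees with $1\{\max_jt_j\ge q\}$ with probability tending to one, where $q$ is the upper $\alpha$ point of the largest coordinate of $N_p(0,R)$. The critical value of the FUIT tends to $\Phi^{-1}(1-\alpha/p)$. This exceeds $q$, because Bonferroni's inequality is strict for nonsingular $R$. ∎

## 3. An exact calibration of a Bayesian posterior probability

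In this section $n>p$, and $\mathcal C\ne\mathbb R^p$ is a closed convex cone with interior points. Tsai [20] integrates $\Sigma$ out of the likelihood with the invariant measure $|\Sigma|^{-(p+1)/2}d\Sigma$, and then maximizes over the cone. We use the same measure, but apply it to the likelihood raised to the power $(p+1)/n$, as in O'Hagan's fractional method [13]. With a flat prior on $\theta$, the resulting posterior density is proportional to

$$\big|(n-1)S+n(\bar X-\theta)(\bar X-\theta)'\big|^{-(p+1)/2}. \tag{3.1}$$

This is the multivariate Cauchy law with centre $\bar X$ and scale matrix $(n-1)S/n$. Let $\Pi$ be the probability that it gives to $\mathcal C$, and let $P_\Pi$ be the conditional upper-tail $p$-value of $\Pi$ given $V$.

**Theorem 3.1.** *For $n>p$ and the problem of testing $\theta=0$ against $\theta\in\mathcal C\setminus\{0\}$, the $p$-value $P_\Pi$ is exact and is invariant under every linear automorphism of $\mathcal C$. For almost every sample,*

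$$P_\Pi(\bar X+\xi,S)\le P_\Pi(\bar X,S)\quad\text{for all }\xi\in\mathcal C,$$

*and $P_\Pi(\bar X+\lambda\xi,S)\to0$ as $\lambda\to\infty$ whenever $\xi\in\mathcal C$ and $-\xi\notin\mathcal C$.*

**Proof.** Almost surely the matrix $(e,X)$ has rank $p+1$. Fix such an $X$. With $Z\sim N_n(0,I)$, put

$$B(X,v)=2\Pr\{X'Z\in\mathcal C,\ v'Z>0\}. \tag{3.2}$$

Let $Z_0=e'Z$. Then $X'Z=\sqrt n\,\bar XZ_0+W$, where $W\sim N_p(0,(n-1)S)$ is independent of $Z_0$. Given $Z_0>0$, the vector $\bar X+W/(\sqrt nZ_0)$ has the law (3.1). Hence $B(X,e)=\Pi$, and $P_\Pi=P_G$ with $G=-B$. Invariance follows from (3.2).

*Exactness.* Put $x=X'v$. Under $\mu$ this vector has a density on the ellipsoid $x'V^{-1}x<1$. On that ellipsoid, $(X'Z,v'Z)$ has the nonsingular covariance matrix $\begin{pmatrix}V&x\\x'&1\end{pmatrix}$, so $B$ is real analytic in $x$.

Choose $\ell\ne0$ with $\ell'\theta\ge0$ on $\mathcal C$. At $v=X\ell/\|X\ell\|$ we have $B(X,v)>0=B(X,-v)$. By continuity, $B$ is not constant on the ellipsoid. Its level sets are therefore null, and Proposition 2.1 applies.

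*Monotonicity.* For $\xi\in\mathcal C$ we have $X^{*\prime}Z=X'Z+\sqrt nZ_0\xi$. Since $\mathcal C+\mathcal C\subseteq\mathcal C$, the difference

$$J=1\{X^{*\prime}Z\in\mathcal C\}-1\{X'Z\in\mathcal C\}$$

is nonnegative when $Z_0>0$ and nonpositive when $Z_0<0$. Therefore $E[J\,1\{v'Z>0\}]\le E[J\,1\{Z_0>0\}]$. That is,

$$B(X^*,v)-B(X^*,e)\le B(X,v)-B(X,e).$$

This is (2.5) with $-B$ in place of $D$, and monotonicity follows as before.

*The limit.* Let $X_\lambda=X+\lambda\sqrt n\,e\xi'$. Because $\xi\in\mathcal C$ and $-\xi\notin\mathcal C$, the indicator of $\{z:X_\lambda'z\in\mathcal C\}$ converges almost everywhere to that of

$$\mathcal A=\{z:e'z>0,\ X'z\in\mathcal C+\mathbb R\xi\}.$$

Thus $B(X_\lambda,e)-B(X_\lambda,v)\to2\Pr\{Z\in\mathcal A,\ v'Z<0\}$.

By the rank condition, $\mathcal A$ has interior points, and there is a $z_*$ with $e'z_*=0$ and $X'z_*=\xi$. As $\mathcal A+\mathbb Rz_*=\mathcal A$, the limit is positive whenever $v'z_*\ne0$, which holds for almost every $v$. Dominated convergence gives $P_\Pi\to0$. ∎

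For the orthant, the power of this test therefore tends to one along every ray of the alternative, edges included, with $n$ and $\Sigma$ fixed. When $p=2$, the formula for a trivariate normal orthant probability gives $B=c(V)-D/(2\pi)$, so that $P_\Pi=P_D$. For the half-space $\{\theta_p\ge0\}$ we have $B=1-\angle(y_p,v)/\pi$, and $P_\Pi$ is the one-sided Student $p$-value.

## 4. Admissibility in Wald's sense

By Theorem 2.2, the angular test has size $\alpha$ for the directional problem

$$H_0^-:\theta\le0\quad\text{vs.}\quad H_1:\theta\ge0,\ \theta\ne0. \tag{4.1}$$

A test is *$d$-admissible* if no other test has error probabilities at most as large at every parameter point of both hypotheses, and smaller at some point. We use mixtures over rank-one perturbations of the precision matrix, a device of Kiefer and Schwartz [7].

**Theorem 4.1.** *For all $n\ge3$, $p\ge1$ and $0<\alpha<1$, the angular test is $d$-admissible for problem (4.1) among all tests, including randomized ones.*

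**Proof.** Let $\psi$ be at least as good as $\phi$, and put $\beta(\theta,\Sigma)=E_{\theta,\Sigma}(\psi-\phi)$. Then $\beta\le0$ on $H_0^-$ and $\beta\ge0$ on $H_1$. By continuity, $\beta(0,\Sigma)=0$ for all $\Sigma$.

At $\theta=0$ the model is an exponential family with natural statistic $V$ and an open parameter set, so $V$ is complete. Hence

$$E_{0,I}(\psi-\phi\mid V)=0. \tag{4.2}$$

For $|x|<1$ we have

$$\arcsin x=\frac2\pi\int_0^\infty\!\!\int_0^\infty\sinh(abx)\exp\{-(a^2+b^2)/2\}\,\frac{da\,db}{ab}. \tag{4.3}$$

Indeed, both sides vanish at zero, and the derivative of the right side is

$$\frac1{2\pi}\iint_{\mathbb R^2}\exp\{abx-(a^2+b^2)/2\}\,da\,db=(1-x^2)^{-1/2}.$$

Taking $x=y_j'e$ and replacing $a$ by $a\|Y_j\|$ gives

$$\arcsin(y_j'e)=\frac2\pi\int_0^\infty\!\!\int_0^\infty\sinh(ab\,e'Y_j)\exp\{-(a^2\|Y_j\|^2+b^2)/2\}\,\frac{da\,db}{ab}. \tag{4.4}$$

Let $\Sigma^{(j,a)}$ be the identity matrix with its $j$th diagonal entry replaced by $(1+a^2)^{-1}$. Let $\theta^{(j,a,b)}$ have $j$th coordinate $ab/\{\sqrt n(1+a^2)\}$ and all others zero. The densities $f_{\theta,\Sigma}$ of $X$ satisfy

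$$\exp\{\pm ab\,e'Y_j-a^2\|Y_j\|^2/2\}\,f_{0,I}(X)=\kappa(a,b)\,f_{\pm\theta^{(j,a,b)},\,\Sigma^{(j,a)}}(X),$$

where $\kappa(a,b)=(1+a^2)^{-n/2}\exp\{a^2b^2/(2+2a^2)\}$ for both signs.

For fixed $X$ the integrand in (4.4) has constant sign, and the left side is bounded. So Fubini's theorem applies, and by (2.1),

$$E_{0,I}[(\psi-\phi)A]=\frac1\pi\sum_{j=1}^p\int_0^\infty\!\!\int_0^\infty\Big\{\beta\big(\theta^{(j,a,b)},\Sigma^{(j,a)}\big)-\beta\big(-\theta^{(j,a,b)},\Sigma^{(j,a)}\big)\Big\}\,\kappa(a,b)\exp(-b^2/2)\,\frac{da\,db}{ab}\ \ge0. \tag{4.5}$$

The angular test has the form $\phi=1\{A\ge c(V)\}$ with $c$ bounded, and $A\ne c(V)$ almost surely. By (4.2) and (4.5),

$$E_{0,I}\big[(\psi-\phi)\{A-c(V)\}\big]\ge0.$$

The integrand is nonpositive, so it vanishes almost everywhere. Hence $\psi=\phi$ almost everywhere. ∎

## 5. General remarks

Exactness and monotonicity are compatible in problem (1.1). For $n\ge3$, the statistic $\sum_j\arctan(t_j/\sqrt{n-1})$ gives an exact $p$-value and similar tests with increasing power. These tests are admissible in Wald's sense for (4.1), and for $p=2$ they are also calibrated posterior probability tests. No matrix is inverted, so $p$ may exceed $n$.

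To compute $P_D$, one may draw independent uniform unit vectors $v_1,\dots,v_N$ and report

$$\frac{1+\#\{i:D(X,v_i)\le D(X,e)\}}{N+1}.$$

Since (2.5) holds for every $v$, this Monte Carlo value is itself monotone for any fixed draws. Inverting the test gives the confidence set $\{\theta:P_D(\bar X-\theta,S)>\alpha\}$. It has coverage exactly $1-\alpha$, and with any $\theta$ it contains every larger vector.

The results have three limitations. Theorem 4.1 counts rejections at negative means as errors, and it does not assert admissibility for the point null hypothesis in (1.1). We have not proved admissibility for the test of Theorem 2.4, or for that of Theorem 3.1 in general. Finally, our proof of Theorem 2.4 requires $n_0(p)\ge16p^4$, so it does not establish monotonicity of that test at ordinary sample sizes.
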